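# When Persuasion Can Replace Censorship

Claude

*Autonomous unpublished manuscript*

## Abstract

A social media platform can use a classifier to tell users something about their drafts, and the posts they then share become its future content. We determine how far a patient platform can move this content. With a perfect classifier, the answer is given by a family of invariant half-spaces. With a noisy classifier and a sharing probability that is positive, continuous and nowhere locally constant, the only possible obstruction is a hyperplane of beliefs on which that probability is constant. Generic heterogeneous logit populations have no such hyperplane. For them, any full-rank classifier, however close to chance, can steer content exactly to any full-support distribution, so persuasion reaches the same outcomes as censorship. We also find the optimal speeds. After $T$ rounds, the least attainable share of misinformation is $\Theta(1)$ for a single rational user, $e^{-\Theta(\sqrt T)}$ for a single quantal-response user, and $e^{-\Theta(T)}$ for a heterogeneous population. A classifier with advantage $\varepsilon$ over chance needs $\Theta(\varepsilon^{-2})$, $\Theta(\varepsilon^{-3})$ or $\Theta(\varepsilon^{-4})$ rounds to reach a target that raises, preserves or lowers engagement.

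## 1 Introduction

A platform that wants less misinformation can delete posts, or it can inform users and let them decide what to share. Hossain, Mladenovic, Chen and Gidel [1] formalized the second option as Bayesian persuasion with a noisy classifier. They also observed that this intervention is performative: the posts shared today shape the distribution of tomorrow's drafts. Their analysis concerns a platform that optimizes one round at a time against one perfectly rational user. It leaves open the question that motivates the approach. How much can persuasion achieve in the long run, and can it replace censorship?

A single round suggests a pessimistic answer. Posteriors must average to the prior, a weak classifier barely moves them, and users who care only about popularity have no reason to act on news about veracity. For the user of [1] this pessimism is justified. We show that no sequence of signals takes her content further than one perfectly informed signal could.

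The answer changes when users differ from one another. Bayes plausibility constrains the posts that are drafted, but the next prior is formed from the posts that are shared. Content therefore drifts toward whichever posterior is shared more often. The platform chooses which posteriors compete, much as an agenda setter chooses which alternatives are put to a vote. If the level sets of the aggregate sharing probability are not flat, these contests can be arranged in cycles, and a patient platform can use the cycles to move in any direction.

**Our contributions:** Section 3 extends the performative model of [1] to arbitrary sharing behavior and a forward-looking platform. Section 4 develops the basic tools and proves that, for a rational user, the process converges under every policy and classifier. Section 5 contains the main results. Theorem 1 describes the reachable set for a perfect classifier by duality. Theorem 2 shows that, for responsive users, only a flat level set can stop a noisy classifier. When there is a best and a worst type of post, it gives an exact reachability criterion in which the classifier does not appear. Theorem 3 treats classifiers with fewer labels than states, and gives a condition under which persuasion can eliminate misinformation exactly when censorship can. Section 6 proves matching upper and lower bounds on speed, in terms of the horizon (Theorem 4) and of classifier accuracy (Theorem 5). Section 7 discusses consequences and limitations.

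## 2 Related Works

The closest work is [1], from which we take the noisy signaling model and the update rule. That paper computes the optimal one-round scheme, compares classifiers by their one-round value, and studies the myopic process. It names bounded rationality as an open direction. Candogan and Drakopoulos [2] study a static tradeoff between engagement and misinformation. The feedback loop is an instance of stateful performative prediction [3, 4], and our question is related to performative power [5]. To our knowledge, the set of distributions reachable by performative persuasion has not been characterized before.

We use the splitting and concavification methods of Aumann and Maschler [6] and Kamenica and Gentzkow [7]. Smooth responses arise in static persuasion from private information [8, 9] and from quantal response [10]. (In [10], "censorship" means pooling states; here it means deleting posts.) In dynamic persuasion the state usually follows a Markov chain, either exogenous [11, 12] or driven by the receivers' actions [13]. Escudé and Sinander [14] show that a patient sender who can only release information slowly approaches the concave closure at the prior. In our setting selection moves the prior itself, and the patient value can be the global maximum of the sender's utility.

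Theorem 2 is a counterpart, for persuasion, of the voting instability theorems of McKelvey [15] and Schofield [16], which suggested it. Flat level sets are the betweenness property of decision theory [17]. Our update rule is a form of Price's covariance equation [18], and testing invariance with supporting half-spaces is standard in viability theory [19]. Proposition 1 uses the linear independence of sigmoids [20], proved by locating poles as in [21].

## 3 Model

**States and Predictions:** A post has a state $\theta=(m,v)\in\Theta=\mathcal M\times\mathcal V$, recording its misinformation level and popularity. Let $n=|\Theta|\ge2$. We write $\Delta$ for the distributions on $\Theta$ and $\Delta^\circ$ for those with full support. Topological notions are relative to the affine hull of $\Delta$, states are identified with point masses, and products and quotients of vectors are coordinatewise.

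**Definition 1.** A *classifier* with $k$ labels is a $k\times n$ matrix $Q$ with $Q_{\hat\theta,\theta}=P(\hat\theta\mid\theta)$. It is *identifying* if it has rank $n$.

The classifier $Q^{\mathcal M}\otimes Q^{\mathcal V}$ of [1] is identifying when both factors are invertible. A binary factor is invertible as soon as its prediction is not independent of the truth.

**Actions and Utilities:** A user either shares a draft or does not. Her behavior is described by a *response* $g:\Delta\to[0,1]$, the probability of sharing at posterior $\rho$. We call $g(\mu)$ the *engagement* of content distribution $\mu$. Let $w(\theta)$ be the gain from sharing in state $\theta$, and put $W(\rho)=\langle w,\rho\rangle$. Three cases recur.

- The *rational user* of [1] has $g=1$ where $W>0$ and $g=0$ where $W<0$. Ties may be broken in any way.
- A *single-index* response is $g=h(W)$, where $w$ is nonconstant and $h$ is positive and $C^1$ with $h'>0$. This covers a quantal-response user and a user with a private sharing cost.
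- A *logit population* has $g(\rho)=\sum_i\alpha_i\Lambda(\langle w_i,\rho\rangle)$, where $\Lambda(t)=1/(1+e^{-t})$ and the type weights $\alpha_i>0$ sum to one. The types may be different people drawing on a common pool of content, or one person whose tastes vary from post to post.

**Definition 2.** A response is *regular* if it is continuous, positive on $\Delta$, and constant on no nonempty open set.

The platform has utility $u(a,\theta)$, where $a=1$ means sharing. Its expected utility at posterior $\rho$ is
$$\bar u(\rho)=g(\rho)\,\mathbb E_\rho u(1,\theta)+(1-g(\rho))\,\mathbb E_\rho u(0,\theta).$$

**Signaling Scheme:** A scheme $\pi(s\mid\hat\theta)$ has finitely many signals and does not depend on the user's type. At prior $\mu$ it induces posteriors $\rho^s$ with probabilities $p_s$, which form a *splitting* $\mu=\sum_sp_s\rho^s$. We write $\mathbb E$ for the average over this splitting and $\bar g=\mathbb E\,g(\rho)$. Schemes can be mixed by giving them disjoint signal sets. *Silence* is the scheme with one signal.

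**Performative Model:** Fix $\lambda\in[0,1)$ and $\mu_0\in\Delta^\circ$. In round $t$ the platform announces a scheme, drafts are drawn from $\mu_t$, and users respond to their posteriors. As in [1], the next prior mixes the old one with the distribution of shared posts:
$$\mu_{t+1}=\lambda\mu_t+(1-\lambda)\frac{\mathbb E[g(\rho)\rho]}{\bar g}=\mu_t+\frac{1-\lambda}{\bar g}\,\mathbb E\big[(g(\rho)-\bar g)(\rho-\mu_t)\big].\tag{1}$$
If $\bar g=0$, the prior is unchanged. Writing $\chi(\theta)$ for the probability that a post in state $\theta$ is shared, (1) becomes
$$\mu_{t+1}=\mu_t\cdot\big(\lambda+(1-\lambda)\chi/\bar g\big).\tag{2}$$

**Definition 3.** A distribution $\mu^*$ is *reachable* if some finite sequence of schemes gives $\mu_T=\mu^*$.

Silence leaves the prior unchanged, so a reachable distribution can be maintained forever. If $g(\mu_t)>0$, mixing a scheme with silence produces any desired fraction of its step. We call this *shortening* the step.

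Our benchmark is a *censor* with the same classifier. It chooses directly the probability that a post with label $\hat\theta$ is published, and content again evolves by (2). A censor can imitate any scheme.

## 4 Preliminaries

We give one tool for moving content and one for showing that it cannot be moved, followed by an example. Proofs for this section are in Appendix A.

### 4.1 Moving Along Chords

Noise limits how far a posterior can be from the prior. For an identifying classifier, it does not limit the direction.

**Lemma 1.** *Let $S$ be the row space of $Q$. There is $\eta=\eta(Q)\in(0,1]$ such that, for every $\mu\in\Delta^\circ$, every splitting with $\rho^s/\mu\in S$ and $\|\rho^s/\mu-\mathbf 1\|_\infty\le\eta$ for all $s$ is induced by a scheme.*

Call $a,b\in\Delta^\circ$ *$\eta$-close* if $a\le(1+\eta)b$ and $b\le(1+\eta)a$.

**Lemma 2.** *Let $Q$ be identifying and $g$ positive. Let $a,b$ be $\eta$-close with $\kappa=g(b)-g(a)>0$, and let $0<q<q'<1$. Using at most three signals per round, the platform can move from $a+q(b-a)$ to $a+q'(b-a)$ within*
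$$\left\lceil\frac1{(1-\lambda)\,q\,(1-q')\,\kappa}\right\rceil\ \text{ rounds.}$$

We call this a *chord move* with endpoints $a,b$, positions $q,q'$ and gain $\kappa$. Its direction depends only on the response at the endpoints. Engagement may therefore fall along the part of the chord that is actually traveled.

### 4.2 Barriers

**Definition 4.** A linear function $\ell:\mathbb R^n\to\mathbb R$ is a *barrier* at level $c\ge0$ if $(g(\rho)-c)\,\ell(\rho)\ge0$ for all $\rho\in\Delta$.

**Lemma 3.** *For every barrier, classifier and scheme with $\bar g>0$,*
$$\ell(\mu_{t+1})\ge\big(\lambda+(1-\lambda)c/\bar g\big)\,\ell(\mu_t).$$

Thus content never leaves the half-space $\{\ell\ge0\}$. A rational user has many barriers.

**Corollary 1.** *Consider a rational user with $W(\mu_0)>0$. For every classifier and every sequence of schemes, $\mu_t/W(\mu_t)$ is coordinatewise nonincreasing and $\mu_t$ converges. Each $\mu_t$ is the "share" posterior of some obedient recommendation scheme available to a perfectly informed platform at $\mu_0$.*

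Theorem 3 in the arXiv version of [1] identifies the limit of the myopic process with the first share posterior. Its proof holds the map from predicted to true beliefs fixed. With a fixed confusion matrix that map changes with the prior, and the limit can differ. For example, take two states in which sharing pays both parties $+1$ and $-1$, a symmetric classifier of accuracy $3/4$, prior $2/3$ on the good state, and $\lambda=1/2$. The first share posterior is $6/7$, so the next prior is $16/21$. From there the user shares after either label, and the process stops. Our proofs do not rely on any result of [1].

### 4.3 Example

Ignore misinformation for the moment and let popularity be low, medium or high. Describe a belief by $(W_1,W_2)$, where $W_1=P(v\ge\text{medium})$ and $W_2=P(v=\text{high})$. There are three equally large groups of rational users. The first gains $1$ from a post that is at least medium and has a private sharing cost uniform on $[0,1]$. The second gains $1$ only from a high post and has cost distribution function $t^2$ on $[0,1]$. The third always shares. Hence
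$$g=(1+W_1+W_2^2)/3 .$$
With a perfect classifier, the endpoints of a chord need not be close. Table 1 shows two chord moves.

| Move | $a$ | $b$ | $3g(a)$ | $3g(b)$ | From | To |
|---|---|---|---|---|---|---|
| 1 | (0.575, 0.35) | (0.700, 0.10) | 1.6975 | 1.7100 | (0.600, 0.300) | (0.625, 0.250) |
| 2 | (0.655, 0.20) | (0.505, 0.45) | 1.6950 | 1.7075 | (0.625, 0.250) | (0.598, 0.295) |

*Table 1: Two moves, each toward the posterior that is shared more often.*

The final content is less popular than the initial content in the sense of first-order stochastic dominance. Yet every user responded optimally to a correct posterior in every round.

## 5 Long-Run Noisy Persuasion

We first show that barriers are the only constraint on a perfectly informed platform. We then show that, for regular responses, noise changes little. Proofs for this section are in Appendix B.

Let $\mathcal K(\mu_0)$ be the set of $\mu\in\Delta$ such that $\ell(\mu)\ge0$ for every barrier with $\ell(\mu_0)\ge0$.

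**Theorem 1.** *Let $g$ be any response, possibly discontinuous. For every classifier, all trajectories remain in $\mathcal K(\mu_0)$. If the classifier is perfect and $g>0$ on $\mathcal K(\mu_0)$, then every interior point of $\mathcal K(\mu_0)$ is reachable along a straight line.*

The main theorem needs two more notions.

**Definition 5.** A *wall* is a nonempty set $\{\rho\in\Delta^\circ:\ell(\rho)=0\}$, with $\ell\neq0$ linear, on which $g$ is constant. The value of $g$ on a wall is a *flat level*. A response is *anchored* if there are states $\theta^+,\theta^-$ such that, from every $\rho\in\Delta^\circ$, $g$ strictly increases along the segment to $\theta^+$ and strictly decreases along the segment to $\theta^-$.

Anchoring holds for single-index responses, for the example above, and for logit populations with nonconstant utilities that agree on a best and a worst state.

**Theorem 2.** *Let $g$ be regular, let $Q$ be any identifying classifier, and let $\mu_0,\mu^*\in\Delta^\circ$ be distinct.*

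*(a) If $\mu^*$ is not reachable from $\mu_0$, then a wall meets the segment $[\mu_0,\mu^*]$. In particular, if $g$ has no wall, every full-support distribution is reachable from every other.*

*(b) If $g$ is anchored, then $\mu^*$ is reachable if and only if there is no flat level $c$ with $g(\mu^*)\le c\le g(\mu_0)$.*

The criterion in (b) involves neither $Q$ nor $\lambda$. To sketch the proof, consider a boundary point $z$ of the set reachable by chord moves. Nearby points with higher engagement than $z$ lie in this set, and those with lower engagement do not. Chord moves force the closures of both regions to be convex, so a piece of a hyperplane divides them. That piece then extends across the whole simplex.

A wall requires exact indifference along an entire hyperplane, and a little heterogeneity destroys it. Call type weights *generic* if no two disjoint nonempty sets of types have the same total weight.

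**Proposition 1.** *For a logit population with generic weights, $g$ is constant on a segment only if every $\langle w_i,\cdot\rangle$ is constant on it. Hence if $\mathbf 1,w_1,w_2,\dots$ span a space of dimension at least three, $g$ is regular and has no wall.*

Two types of unequal weight suffice, and their utilities may be arbitrarily similar. If $|\mathcal V|\ge3$, both may be completely indifferent to misinformation.

Theorem 2 also solves the patient platform's problem. Define its *long-run value* as the supremum, over sequences of schemes, of the lower limit of its average per-round utility.

**Corollary 2.** *Let $Q$ be identifying. If $g$ is regular and has no wall, the long-run value is $\max_{\rho\in\Delta}\bar u(\rho)$. If $g$ is single-index, it is $\max\{\bar u(\rho):\rho\in\Delta,\ W(\rho)\ge W(\mu_0)\}$.*

One-round utility is bounded by the concave closure of $\bar u$ at the prior and depends on the classifier. Without walls, the long-run value depends on neither the prior nor the classifier.

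In practice there may be many more kinds of content than labels. The comparison with censorship survives in that case.

**Theorem 3.** *Let $Q$ have rank $r\ge3$ and row space $S$. Let $g$ be continuous, positive, and constant on no $(r-2)$-dimensional convex subset of $\Delta^\circ$.*

*(a) For each compact $C\subset\Delta^\circ$ there is $\delta>0$ with the following property. For all $\mu\in C$ and $f\in S$ with $\|f\|_\infty\le\delta$, one round can move $\mu$ to the distribution proportional to $\mu\cdot(\mathbf 1+f)$.*

*(b) For a set $F\subset\Theta$ of false states, the following are equivalent:*

1. *Persuasion can make $\mu_t(F)$ arbitrarily small.*
2. *A censor can make $\mu_t(F)$ arbitrarily small.*
3. *Some state outside $F$ has a column of $Q$ different from the column of every state in $F$.*

By Proposition 1, the hypothesis holds for a logit population with generic weights whenever $\mathbf 1$ and the $w_i$ span at least $n-r+3$ dimensions. When $r=n$, part (a) lets the platform choose the next prior freely within a fixed distance. It can therefore also cancel sufficiently small shocks to the content distribution.

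## 6 Quantitative Perspectives

We now ask how long steering takes. Constants in this section may depend on the instance and on $\lambda$. Proofs are in Appendix C.

First consider the popularity-driven users that [1] singles out as the harder case. Let $\mathcal M=\{0,1\}$, with $m=1$ meaning false, and let $g(\rho)=G(\rho_{\mathcal V})$ depend only on the popularity marginal. Let $m_T$ be the infimum, over all sequences of schemes, of the share of false content in $\mu_T$.

**Theorem 4.** *Let $Q$ be identifying with positive entries, and put $K=\max Q_{\hat\theta,\theta}/Q_{\hat\theta,\theta'}$.*

*(a) For a rational user with $W(\mu_0)>0$, we have $m_T\ge m_0\,\big(W(\mu_0)/\max_\theta w(\theta)\big)^{K^2-1}$ for all $T$.*

*(b) For a single-index response, $m_T=e^{-\Theta(\sqrt T)}$.*

*(c) If $G$ is regular and has no wall in the simplex over $\mathcal V$, then $m_T=e^{-\Theta(T)}$.*

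These users avoid false posts only if the signal also says something about popularity. In (a) and (b), any signal that changes behavior raises $W$, which is bounded, so the platform has a finite budget. A rational user reacts only to decisive news, and the budget runs out. A smooth user reacts to faint news, whose effect on misinformation is of first order and whose cost is of second order. Spreading the budget over $T$ rounds gives the exponent $\sqrt T$. In (c), the platform cycles the popularity distribution back to its starting point and removes a constant fraction of misinformation on each cycle. A censor's rate is also exponential and no faster, since (2) gives $\mu_{t+1}\ge\mu_t/K$.

We next quantify the role of accuracy. For an identifying $Q$, let $Q_\varepsilon$ report the label of $Q$ with probability $\varepsilon$ and a uniformly random label otherwise. Call $g$ *smoothly anchored* if it is positive and $C^2$ on $\Delta$, and there are states $\theta^\pm$ with
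$$\nabla g(\rho)\cdot(\theta^+-\rho)>0>\nabla g(\rho)\cdot(\theta^--\rho)\qquad\text{for all }\rho\in\Delta^\circ .$$
Such a response is regular and anchored, so by Theorem 2 reachability does not depend on $\varepsilon$.

**Theorem 5.** *Let $g$ be smoothly anchored, and let $\mu^*\in\Delta^\circ\setminus\{\mu_0\}$ be reachable. As $\varepsilon\to0$, the least number of rounds needed to reach $\mu^*$ with $Q_\varepsilon$ is*
$$\begin{cases}\Theta(\varepsilon^{-2})&\text{if }g(\mu^*)>g(\mu_0),\\ \Theta(\varepsilon^{-3})&\text{if }g(\mu^*)=g(\mu_0),\\ \Theta(\varepsilon^{-4})&\text{if }g(\mu^*)<g(\mu_0).\end{cases}$$

For popularity-driven users, the middle case includes replacing false posts by equally popular true ones.

## 7 Discussion

Whether persuasion can replace censorship depends on the shape of users' aggregate response. Against one rational user, persuasion is a finite resource. Against a single-index population, it reaches exactly those full-support distributions that users strictly prefer to the starting point. Against a population without walls, it reaches all of them. In the last two cases, the accuracy of an identifying classifier affects only the time required. A single representative user is thus a substantive assumption once content is pooled.

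The same results are a warning. A signal never harms a rational user in the round in which it is sent, as [1] emphasizes. This protection does not extend over time. Without walls, the policy class that eliminates misinformation can also make it dominant, or install content that every user likes less.

Our analysis keeps the assumptions of [1] that users are myopic, that they know the current prior, and that the platform knows how they respond. The constants in Section 6 can be large when the response is nearly flat, and we have not estimated them on data. For noisy classifiers with a discontinuous or locally constant response, we give an outer bound on the reachable set but no exact description. Other natural questions concern a substantial inflow of outside content and networks of communities with separate content pools.

## Appendix A

### Proof of Lemma 1

The columns of $Q$ sum to one, so $\mathbf 1\in S$. Choose a linear map $\Gamma:S\to\mathbb R^k$ with $Q^\top\Gamma f=f$, and let $\eta=\min\{1,1/\|\Gamma\|_\infty\}$. Put $f_s=\rho^s/\mu-\mathbf 1$ and
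$$\pi(s\mid\cdot)=p_s(\mathbf 1+\Gamma f_s).$$
These numbers are nonnegative. They sum to one over $s$ because $\sum_sp_sf_s=0$. The likelihood vector of signal $s$ is $Q^\top\pi(s\mid\cdot)=p_s\rho^s/\mu$, so $s$ has probability $p_s$ and posterior $\rho^s$. ∎

### Proof of Lemma 2

Let $\mu=a+p(b-a)$ with $p\in[q,q']$. The coordinates of $a/\mu$ and $b/\mu$ lie in $[1/(1+\eta),1+\eta]$. By Lemma 1, the platform can split $\mu$ into $a$ and $b$ with probabilities $1-p$ and $p$. By (1), the position then increases by
$$(1-\lambda)\,p(1-p)\,\kappa/\bar g\ \ge\ (1-\lambda)\,q(1-q')\,\kappa .$$
Repeat this, and shorten the last step to end exactly at $q'$. ∎

### Proof of Lemma 3

We have $\mathbb E[g(\rho)\ell(\rho)]=c\,\ell(\mu_t)+\mathbb E[(g(\rho)-c)\ell(\rho)]\ge c\,\ell(\mu_t)$. Substitute this in (1). ∎

### Proof of Corollary 1

Any linear function that is nonpositive on $\Delta\cap\{W\le0\}$ is a barrier at level $1$, however ties are broken. This applies to $W$, so $W(\mu_t)\ge W(\mu_0)>0$. It also applies to
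$$\ell(\rho)=\mu_t(\theta)W(\rho)-W(\mu_t)\rho(\theta),$$
which vanishes at $\mu_t$. Hence $\ell(\mu_{t+1})\ge0$, which is the claimed monotonicity. The vectors $\mu_t/W(\mu_t)$ therefore converge. Their coordinate sums are at least $1/\max w$, so their normalizations $\mu_t$ converge too.

Finally, at $\mu_0$ recommend sharing in state $\theta$ with probability $W(\mu_0)\mu_t(\theta)/(W(\mu_t)\mu_0(\theta))\le1$. The share posterior is $\mu_t$ and has probability $W(\mu_0)/W(\mu_t)$. The other posterior, if it occurs, has $W=0$. Both recommendations are obedient. ∎

## Appendix B

### Proof of Theorem 1

The first claim follows from Lemma 3. For the second, let $\mu^*\ne\mu_0$ be interior to $\mathcal K(\mu_0)$, put $d=\mu^*-\mu_0$, and fix $\mu\in[\mu_0,\mu^*]\subset\Delta^\circ$. Call $\mathbb E[g(\rho)(\rho-\mu)]$ the *drift* of a splitting of $\mu$. With a perfect classifier every splitting is feasible, and the drifts form a convex set containing $0$.

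We claim that $d$ is interior to the cone generated by the drifts, within the space of vectors with zero sum. Suppose not. Separation gives a nonzero linear function $\ell$ on that space that is nonnegative on all drifts and has $\ell(d)\le0$. Extend it to $\mathbb R^n$ by setting $\ell(\mu)=0$. Then $\mathbb E[g(\rho)\ell(\rho)]\ge0$ for every splitting of $\mu$. In other words, the convex envelope of the bounded function $g\ell$ is nonnegative at $\mu$.

Since $\mu$ is interior, this envelope has a subgradient there. We obtain a linear $\phi$ with $\phi\le g\ell$ on $\Delta$ and $\phi(\mu)\ge0$. On $\ker\ell\cap\mathbb R^n_{\geq0}$ we have $\phi\le0$, and this set is a neighborhood of $\mu$ in $\ker\ell$. So $\phi$ vanishes on $\ker\ell$, which means $\phi=c\ell$ for some $c$. Thus $(g-c)\ell\ge0$ on $\Delta$. As $\ell$ is negative somewhere on $\Delta$, we have $c\ge0$, and $\ell$ is a barrier. But $\ell(\mu_0)\ge0\ge\ell(\mu^*)$, contradicting the interiority of $\mu^*$.

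Consequently, there are $n-1$ splittings of $\mu$ whose drifts form a basis in which $d$ has positive coordinates. A nearby prior can be written as $\mu'=(1-\omega)\mu+\omega\rho$ with $\rho\in\Delta$, where $\omega\to0$ as $\mu'\to\mu$. Scale each splitting by $1-\omega$ and add the posterior $\rho$ with weight $\omega$. This gives splittings of $\mu'$ whose drifts converge to the original ones, because $g$ is bounded. So for all $\mu'$ near $\mu$, some mixture has drift $\alpha d$ with $\alpha>0$ bounded away from zero.

By compactness, one lower bound on $\alpha$ holds on the whole segment. Each round then advances by at least $(1-\lambda)\alpha d$. The last step can be shortened, since $g>0$ on the segment. ∎

### Proof of Theorem 2

Let $R$ consist of $\mu_0$ and all points obtained from it by finitely many chord moves. By Lemma 2, every point of $R$ is reachable. We take the boundary $\partial R$ within $\Delta^\circ$. Steps 1–5 work for any prescribed closeness parameter $\eta>0$.

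Fix $z\in\partial R$ and let $c=g(z)$. Let $B\subset\Delta^\circ$ be an open ball around $z$ in which any two points are $\eta$-close. We use the following fact.

> $(*)$ Suppose $a,b\in B$ and $g(a)<g(b)$. Suppose $x,y$ lie on $[a,b]$ in this order, possibly at the endpoints. If $x\in R$, then $y\in R$.

Indeed, by continuity the segment can be extended slightly at both ends while keeping a positive gain.

Let $U=B\cap\{g>c\}$ and $L=B\cap\{g<c\}$. These sets are open, and their union is dense in $B$ by regularity.

**Step 1: $U\subset R$ and $L\cap R=\emptyset$.** If $y\in U$, choose $x\in R$ so near $z$ that $g(x)<g(y)$, and apply $(*)$. If $x\in L\cap R$, choose $y\notin R$ so near $z$ that $g(x)<g(y)$. This contradicts $(*)$.

**Step 2: segments with both ends in $U$ lie in $R$, and segments with both ends in $L$ miss $R$.** Let $x,b\in U$ and $y\in[x,b]\setminus U$. By the intermediate value theorem, some $x'\in[x,y]$ has $c<g(x')<g(b)$. Then $x'\in R$, and $(*)$ on $[x',b]$ gives $y\in R$.

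Now let $a,y\in L$ and suppose $x\in[a,y]\cap R$. Then $g(x)\ge c$, so some $y'\in[x,y]$ has $g(a)<g(y')<c$. Applying $(*)$ on $[a,y']$ gives $y'\in R\cap L$, a contradiction.

**Step 3: $\partial R$ is flat near $z$.** Let $U_1$ be the union of all segments with both ends in $U$. It is open and lies in $R$, so it misses $L$. By density, $U_1\subset\overline U$, and hence $\overline U$ is convex. Near an interior point $y$ of $\overline U$, both $U$ and its reflection through $y$ are open and dense. So $y$ is the midpoint of two points of $U$. Thus $U_1=\operatorname{int}\overline U$ is convex. In the same way, $L_1=\operatorname{int}\overline L$ is an open convex set that misses $R$.

The sets $U_1,L_1$ are disjoint and have dense union in $B$. Neither contains $z$, since $z\in\partial R$. If one were empty, the other would be a dense open convex subset of $B$ and so equal to $B$. Hence both are nonempty. Separate them by a linear function $\ell$. Density and convexity give
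$$U_1=B\cap\{\ell>0\}\subset R,\qquad L_1=B\cap\{\ell<0\}\subset B\setminus R.\tag{3}$$
Therefore $\partial R\cap B=B\cap\{\ell=0\}$. On this set $g=c$, because $g\ge c$ on $U_1$ and $g\le c$ on $L_1$.

**Step 4: the flat piece extends to a wall.** Let $H=\Delta^\circ\cap\{\ell=0\}$. Consider the points of $H$ that have a neighborhood in which $\partial R$ coincides with $H$ and $g=c$ on $H$. They form a nonempty, relatively open subset of $H$. Let $z'\in H$ be a limit of such points. Then $z'\in\partial R$ and $g(z')=c$. The hyperplane that Step 3 gives at $z'$ contains a relatively open piece of $H$, so it is the same hyperplane. The subset is therefore also closed. Since $H$ is connected, the subset is all of $H$, and $H$ is a wall.

**Step 5: separation.** Suppose $\mu^*\notin R$. Put $d=\mu^*-\mu_0$ and
$$t^*=\sup\{t\in[0,1]:\mu_0+td\in R\}.$$
Then $z=\mu_0+t^*d$ lies in $\partial R$. Take $\ell$ as in (3), and suppose $\ell(d)>0$. Points just after $z$ on the line then lie in $R$, which forces $t^*=1$. But points just before $z$ are not in $R$, and neither is $z=\mu^*$. This contradicts the definition of $t^*$. Hence $\ell(d)\le0$, and
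$$\ell(\mu_0)\ge0\ge\ell(\mu^*).\tag{4}$$
With Step 4, this proves (a).

**Step 6: anchored responses.** Let $\{\ell=0\}$ be any wall, with level $c$. By strict monotonicity, $\ell(\theta^\pm)\ne0$. Choose the sign of $\ell$ so that $\ell(\theta^+)>0$. If $\rho\in\Delta^\circ$ and $\ell(\rho)<0$, the segment from $\rho$ to $\theta^+$ crosses the wall, so $g(\rho)<c$. The segment from this $\rho$ to $\theta^-$ then cannot cross the wall, so $\ell(\theta^-)<0$. It follows in the same way that $\ell(\rho)>0$ implies $g(\rho)>c$. Thus $g-c$ and $\ell$ have the same sign on $\Delta^\circ$. By continuity, $\ell$ is a barrier at level $c>0$.

Suppose $\mu^*$ is not reachable. The function $\ell$ of Step 5 is positive on the nonempty set $U$, so it has the orientation just chosen. Then (4) gives $g(\mu^*)\le c\le g(\mu_0)$.

Conversely, suppose a flat level satisfies these inequalities, so that (4) holds for its wall. By Lemma 3, $\ell(\mu_t)$ is always nonnegative, and once positive it stays positive. A trajectory ending at $\mu^*$ therefore has $\ell(\mu_t)=0$ throughout. In each round we then have $\mathbb E[(g(\rho)-c)\ell(\rho)]=0$. So each posterior has $g(\rho)=c$ or $\ell(\rho)=0$, and the latter also implies $g(\rho)=c$ by continuity. By (1) the trajectory never moves, contradicting $\mu^*\ne\mu_0$. ∎

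### Proof of Proposition 1

On a segment, $g=\sum_i\alpha_i\Lambda(a_it+b_i)$. Suppose some $a_i\ne0$. Use $\Lambda(-t)=1-\Lambda(t)$ and collect equal terms to write $g$ as a constant plus $\sum_j\beta_j\Lambda(a_jt+b_j)$, where the pairs $(a_j,b_j)$ are distinct and $a_j>0$. Each $\beta_j$ is a nonempty signed sum of weights, so it is nonzero.

The $j$th term has complex poles at $(-b_j+(2l+1)\pi\mathrm i)/a_j$ for $l\in\mathbb Z$. Choose $j$ with $a_j$ largest. The pole $(-b_j+\pi\mathrm i)/a_j$ belongs to no other term. The sum is therefore a nonconstant meromorphic function, and it is constant on no interval.

The linear functions that are constant on a $d$-dimensional convex subset of $\Delta$ form a space of dimension $n-d$ containing $\mathbf 1$. For a wall, $d=n-2$. So under the span condition there is no wall, and hence no open set on which $g$ is constant. ∎

### Proof of Corollary 2

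For the lower bounds, steer to a full-support distribution near a maximizer and then stay silent. Without walls, this is possible by Theorem 2(a). In the single-index case, Theorem 2(b) allows every target in $\Delta^\circ\cap\{W>W(\mu_0)\}$, and this set is dense in $\Delta\cap\{W\ge W(\mu_0)\}$.

The first upper bound is immediate. For the second, (1) gives
$$W(\mu_{t+1})-W(\mu_t)=\frac{1-\lambda}{\bar g}\operatorname{Cov}\big(h(W(\rho)),W(\rho)\big).\tag{5}$$
The covariance is at least $(\min h')\operatorname{Var}W(\rho)$. So $W(\mu_t)\ge W(\mu_0)$, and since $W$ is bounded, the variances tend to zero. By Chebyshev's inequality, for each $\delta>0$ the probability of a posterior with $W<W(\mu_0)-\delta$ tends to zero. Continuity of $\bar u$ on the compact set $\Delta$ gives the bound. ∎

### Proof of Theorem 3

**(a)** The sharing vector $\chi=Q^\top\sum_sg(\rho^s)\pi(s\mid\cdot)$ lies in $S$. It is linear under mixing of schemes, and for a fixed scheme it is continuous in $\mu\in\Delta^\circ$. Let $X(\mu)\subset S/\mathbb R\mathbf 1$ be the set of classes of sharing vectors. It is convex and contains $0$.

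We claim that $0$ is interior to $X(\mu)$. Suppose not. Covariance under $\mu$ is an inner product on $S/\mathbb R\mathbf 1$. So there is a nonzero $y\in S$ with $\langle\mu,y\rangle=0$ and $\langle\mu,y\chi\rangle\ge0$ for all schemes. With $\ell(\rho)=\langle y,\rho\rangle$, this says that $\mathbb E[g(\rho)\ell(\rho)]\ge0$.

Let $\rho=\mu(\mathbf 1+f)$, where $f\in S$, $\langle\mu,f\rangle=0$ and $\|f\|_\infty<\eta$. For $0<p\le1/2$, Lemma 1 allows the splitting into $\rho$, with probability $p$, and $\rho'=\mu(\mathbf 1-\frac p{1-p}f)$. It gives $p\,(g(\rho)-g(\rho'))\,\ell(\rho)\ge0$. Dividing by $p$ and letting $p\to0$ yields
$$(g(\rho)-g(\mu))\,\ell(\rho)\ge0 .$$
These $\rho$ form a relatively open convex set of dimension $r-1$. The function $\ell$ is nonconstant on it, as one sees by taking $f$ proportional to $y$. By continuity, $g=g(\mu)$ on the part where $\ell=0$. That part has dimension $r-2$, a contradiction.

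Thus the classes of finitely many schemes contain $0$ in the interior of their convex hull, and this persists for nearby priors. By compactness, there is $\delta_0>0$ such that for all $\mu\in C$, the set $X(\mu)$ contains the class of every $f\in S$ with $\|f\|_\infty\le\delta_0$.

Let $\delta=\frac12\min\{1,(1-\lambda)\delta_0\}$ and $\|f\|_\infty\le\delta$. Choose a scheme with the class of $2f/(1-\lambda)$, and put $\bar f=\langle\mu,f\rangle$. By (2), the next prior is $\mu(\mathbf 1+\tau(f-\bar f))$ with $\tau=2/\bar g\ge2$. Shorten the step to $\tau=1/(1+\bar f)\le2$. The result is $\mu(\mathbf 1+f)/(1+\bar f)$.

**(b)** Statement 1 implies statement 2 because a censor can imitate any scheme.

A censor multiplies the masses of two states with equal columns by the same factor. If statement 3 fails, each state outside $F$ thus keeps a fixed ratio to some state in $F$, and $\mu_t(F)$ is bounded away from zero. So statement 2 implies statement 3.

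Now let $\theta^*$ be as in statement 3. Take a generic element of $S$, subtract its value at $\theta^*$, and rescale. This gives $f\in S$ with $\|f\|_\infty\le1$, $f(\theta^*)=0$, and $f(\theta)\ne0$ for all $\theta\in F$.

Fix $M>0$ and apply (a) to $C=\{\mu\in\Delta:\mu\ge e^{-2M}\mu_0/3\}$. Choose a positive $\omega\le\min\{\delta,1/2\}$ with $J=M/\omega^2$ an integer. Alternate the multipliers $\mathbf 1+\omega f$ and $\mathbf 1-\omega f$ for $2J$ rounds. For $j\le J$, the coordinates of $(\mathbf 1-\omega^2f^2)^j$ lie in $[e^{-2M},1]$, and those of $\mathbf 1+\omega f$ lie in $[1/2,3/2]$. So the process stays in $C$, and every step is feasible. At the end,
$$\mu_{2J}(\theta)\le e^{-Mf(\theta)^2}\mu_0(\theta)/\mu_0(\theta^*).$$
Letting $M\to\infty$ proves statement 1. ∎

## Appendix C

Write $\beta\otimes\nu$ for the distribution under which a post is false with probability $\beta$ and, independently, has popularity distribution $\nu$. The next lemma shows that a chord move in popularity can remove misinformation at no extra cost in time.

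**Lemma 4.** *Let $g(\rho)=G(\rho_{\mathcal V})$. Let $\nu\to\nu'$ be a chord move for $G$ with $(\eta/2)$-close endpoints $a,b$ and positions $q<q'$. There is $\zeta\in(0,1)$, depending only on $\eta$ and $q'-q$, such that for every $\beta\in(0,1/2]$,*
$$\beta\otimes\nu\ \to\ ((1-\zeta)\beta)\otimes\nu'$$
*is a chord move for $g$ with $\eta$-close endpoints and the same positions and gain.*

*Proof.* Call these two distributions $x$ and $y$, and set
$$a'=x-\tfrac{q}{q'-q}(y-x),\qquad b'=x+\tfrac{1-q}{q'-q}(y-x).$$
Then $x,y$ have positions $q,q'$ on $[a',b']$. The popularity marginals of $a',b'$ are $a,b$, so the gain is unchanged.

At $\zeta=0$ we have $a'=\beta\otimes a$ and $b'=\beta\otimes b$. Since $\beta\le1/2$, we have $|y-\beta\otimes\nu'|\le\zeta\,(\beta\otimes\nu')$ coordinatewise. Also $\nu'\le2\min(a,b)$. So each coordinate of $a'$ and $b'$ differs from its value at $\zeta=0$ by a relative amount of at most $\omega=2\zeta/(q'-q)$. Choose $\zeta$ so small that $\omega<1$ and $(1+\eta/2)(1+\omega)/(1-\omega)\le1+\eta$. ∎

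### Proof of Theorem 4

**(a)** Since $W(\mu_t)>0$, we have $\bar g>0$. Both $\chi$ and $\mathbf 1-\chi$ are nonnegative combinations of rows of $Q$. Hence $\chi(\theta)\ge\bar g/K$ and $1-\chi(\theta)\le K(1-\bar g)$. By Bernoulli's inequality,
$$1/\chi(\theta)\le1+K^2(1/\bar g-1)\le\bar g^{-K^2}.$$
Apply the weighted arithmetic–geometric mean inequality to (2), and to Lemma 3 with $\ell=W$ and $c=1$. This gives
$$\frac{\mu_{t+1}(\theta)}{\mu_t(\theta)}\ge\bar g^{(1-\lambda)(K^2-1)},\qquad\frac{W(\mu_{t+1})}{W(\mu_t)}\ge\bar g^{-(1-\lambda)} .$$
So $\mu_t(\theta)W(\mu_t)^{K^2-1}$ is nondecreasing. Sum over false states and use $W\le\max w$.

**(b), lower bound.** Let $\sigma_t^2=\operatorname{Var}g(\rho)$ in round $t$. The covariance in (5) is at least $\sigma_t^2/\max h'$. Thus $\sum_t\sigma_t^2=O(1)$, uniformly over policies. Every posterior satisfies $\rho/\mu_t\le K$, so
$$|\chi(\theta)-\bar g|=\big|\mathbb E[(g(\rho)-\bar g)\rho(\theta)/\mu_t(\theta)]\big|\le K\sigma_t .$$
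Both $\chi(\theta)$ and $\bar g$ are at least $\min g$. By (2),
$$\log\frac{\mu_{t+1}(\theta)}{\mu_t(\theta)}\ge(1-\lambda)\log\frac{\chi(\theta)}{\bar g}\ge-\frac{K\sigma_t}{\min g}.$$
By Cauchy–Schwarz, $\sum_{t<T}\sigma_t=O(\sqrt T)$. Hence $m_T\ge e^{-O(\sqrt T)}$.

**(b), upper bound.** By Theorem 2(b), a fixed number of rounds reaches $\frac12\otimes\nu_0$, for some full-support $\nu_0$ with $W(\nu_0)>W(\mu_0)$. Choose a zero-sum vector $d$ with $W(d)>0$, so small that $\nu_0-d$ and $\nu_0+2d$ have full support and are $(\eta/2)$-close.

Let $\nu_j=\nu_0+jd/J$. For $0\le j<J$, the step $\nu_j\to\nu_{j+1}$ is a chord move with endpoints $\nu_{j-1},\nu_{j+2}$, positions $1/3,2/3$, and gain $\Omega(1/J)$. By Lemmas 2 and 4, each such step takes $O(J)$ rounds and multiplies the false share by $1-\zeta$, where $\zeta$ does not depend on $J$. Take $J=\Theta(\sqrt T)$ and stay silent in any remaining rounds.

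**(c)** The lower bound follows from $\mu_{t+1}\ge\mu_t/K$.

For the upper bound, first note that $g$ has no wall. Indeed, the marginal map sends a hyperplane section of $\Delta^\circ$ onto a hyperplane section if the defining linear function depends only on $v$, and onto an open set otherwise. The function $G$ is constant on neither. So $g$ is also regular, and by Theorem 2(a) a fixed number of rounds reaches some $\frac12\otimes\nu_0$.

Apply Steps 1–5 of the proof of Theorem 2 to $G$, with closeness parameter $\eta/2$. They give a finite sequence of chord moves from $\nu_0$ to another point and back. By Lemmas 2 and 4, each traversal of this cycle takes a bounded number of rounds and multiplies the false share by a fixed factor below one. Hence $m_T\le e^{-\Omega(T)}$. ∎

### Proof of Theorem 5

All constants below are independent of $\varepsilon$, which is taken sufficiently small.

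**Lower bounds.** The entries of $Q_\varepsilon$ are $1/k+O(\varepsilon)$, so every posterior satisfies $|\rho-\mu_t|=O(\varepsilon)$. Taylor's theorem and $\mathbb E\rho=\mu_t$ give
$$g(\rho)-\bar g=\nabla g(\mu_t)\cdot(\rho-\mu_t)+O(\varepsilon^2).$$
Let $\sigma_t^2=\operatorname{Var}g(\rho)\le1$ and $D_t=\mu_{t+1}-\mu_t$. By (1), $|D_t|=O(\varepsilon\sigma_t)$, and
$$\begin{aligned}g(\mu_{t+1})-g(\mu_t)&=\nabla g(\mu_t)\cdot D_t+O(|D_t|^2)\\&\ge(1-\lambda)\sigma_t^2-O(\varepsilon^2\sigma_t)\\&\ge\tfrac{1-\lambda}2\sigma_t^2-O(\varepsilon^4).\end{aligned}$$
This is at least $c_1|D_t|^2/\varepsilon^2-c_2\varepsilon^4$ for constants $c_1,c_2>0$. If $\mu_T=\mu^*$, summing and applying Cauchy–Schwarz gives
$$g(\mu^*)-g(\mu_0)\ \ge\ c_1\frac{|\mu^*-\mu_0|^2}{\varepsilon^2T}-c_2\,\varepsilon^4T .$$
If the left side is negative, then $T=\Omega(\varepsilon^{-4})$. If it is zero, then $T^2=\Omega(\varepsilon^{-6})$. If it is positive, then either $T\ge\varepsilon^{-2}$ or the first term on the right is at most $1+c_2$. In both cases $T=\Omega(\varepsilon^{-2})$.

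**Upper bounds.** We start with three preparations.

*Closeness.* Let $\Gamma$ be the map from the proof of Lemma 1 for $Q$, and let $\operatorname{av}$ denote the average of a vector's coordinates. The map
$$f\mapsto\varepsilon^{-1}\big(\Gamma f-(1-\varepsilon)\operatorname{av}(\Gamma f)\mathbf 1\big)$$
is a right inverse of $Q_\varepsilon^\top$. So $Q_\varepsilon$ is identifying, and we may take $\eta(Q_\varepsilon)=\Omega(\varepsilon)$.

*Level sets.* For $\rho\in\Delta^\circ$ and $c\in(g(\theta^-),g(\theta^+))$, let $\Phi(\rho,c)$ be the unique point of level $c$ on the broken line from $\theta^-$ through $\rho$ to $\theta^+$. As $(\rho,c)$ ranges over a compact set, this point stays in a compact subset of $\Delta^\circ$. There the derivative of $g$ along the broken line is bounded below by a positive constant. Hence $\Phi$ is Lipschitz on compact sets. In particular, each level set of $g$ in $\Delta^\circ$ is connected, since it equals $\Phi(\Delta^\circ,c)$.

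*Curvature.* Suppose the level $c_0$ is not flat. Its level set is a connected $C^2$ hypersurface. If the Hessian of $g$ vanished on all its tangent spaces, its unit normal would be constant. The level set would then be open and closed in a hyperplane section, and so would be a wall. Thus some point $z$ of level $c_0$ has a tangent vector on which the Hessian is nonzero.

Put $z(c)=\Phi(z,c)$. By continuity, there are a closed interval $I$ with $c_0$ in its interior, a constant $\kappa_0>0$, and unit vectors $e(c)$ tangent to the level set at $z(c)$, such that
$$g\big(z(c)+te(c)\big)=c+\kappa(c)t^2+o(t^2)\tag{6}$$
uniformly for $c\in I$. Here $\kappa(c)$ has constant sign and $|\kappa(c)|\ge\kappa_0$.

If $g(\mu^*)\le g(\mu_0)$, then by Theorem 2(b) no level in $[g(\mu^*),g(\mu_0)]$ is flat. In that case, fix finitely many intervals $I$ whose interiors cover this range. Let $C\subset\Delta^\circ$ be a compact convex set containing $\mu_0$, $\mu^*$ and any curves $z(I)$ so chosen, and put $C'=\Phi(C\times g(C))\supset C$. There is $\alpha>0$ such that any two points within distance $\alpha\epsilon$ of the same point of $C'$ are $\eta(Q_\varepsilon)$-close, where $\epsilon=\varepsilon$. We now build three maneuvers.

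*Hop.* Suppose $|x-y|\le\alpha\varepsilon/2$, one of $x,y$ lies in $C'$, and $\gamma=g(y)-g(x)=\Omega(\varepsilon^2)$. Taylor expansion around the midpoint of $x$ and $y$ gives
$$g(2y-x)-g(2x-y)=3\gamma+o(\varepsilon^2)\ge\gamma .$$
By Lemma 2 with positions $1/3,2/3$, the platform moves from $x$ to $y$ in $O(1/\gamma)$ rounds.

*Climb.* Suppose $x,y\in C$ and $\gamma=g(y)-g(x)\ge\varepsilon$. The path
$$t\mapsto\Phi\big((1-t)x+ty,\ g(x)+t\gamma\big)$$
joins $x$ to $y$ within $C'$ and has a uniformly bounded Lipschitz constant. Divide it into $J=\lceil M/\varepsilon\rceil$ equal parameter steps, with $M$ a large constant. Each step is a hop with rise $\gamma/J=\Omega(\varepsilon^2)$. The climb takes $O(J^2/\gamma)=O(\varepsilon^{-2}/\gamma)$ rounds.

*Descent.* Let $\omega=\alpha\varepsilon/4$. Let $c'<c$ lie in one interval $I$, with $c-c'\le\kappa_0\omega^2/2$. Then $|z(c)-z(c')|=O(\omega^2)$. We move from $z(c)$ to $z(c')$ using (6).

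- Suppose $\kappa<0$. The chord from $z(c)-3\omega e(c)$ to $z(c)+2\omega e(c)$ has gain $5|\kappa(c)|\omega^2+o(\omega^2)$. Use it to move from $z(c)$ to $z(c)+\omega e(c)$, whose level is at most $c'-\kappa_0\omega^2/3$. Then hop to $z(c')$.
- Suppose $\kappa>0$. Hop from $z(c)$ to $z(c')-\omega e(c')$, whose level is at least $c+\kappa_0\omega^2/3$. The chord from $z(c')-2\omega e(c')$ to $z(c')+3\omega e(c')$ has gain $5\kappa(c')\omega^2+o(\omega^2)$. Use it to move to $z(c')$.

Either case takes $O(\varepsilon^{-2})$ rounds. By repetition, descending along $z(I)$ by an amount $\gamma\ge\varepsilon$ takes $O(\gamma\varepsilon^{-4})$ rounds.

*Conclusion.* If $g(\mu^*)>g(\mu_0)$, one climb reaches $\mu^*$ in $O(\varepsilon^{-2})$ rounds.

If $g(\mu^*)=g(\mu_0)=c_0$, climb to $z(c_0+\varepsilon)$, descend to $z(c_0-\varepsilon)$, and climb to $\mu^*$. Each stage takes $O(\varepsilon^{-3})$ rounds.

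If $g(\mu^*)<g(\mu_0)$, choose from the cover a chain of intervals $[l_1,u_1],\dots,[l_N,u_N]$ with $u_1>g(\mu_0)$, $u_{i+1}>l_i$ and $l_N<g(\mu^*)$. For each interval in turn, climb to the top of its curve and descend to the bottom. Then climb to $\mu^*$. The total is $O(\varepsilon^{-4})$ rounds. ∎
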